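\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\MPi}{\underline{\mathsf{MP}}}
\newcommand{\MPs}{\overline{\mathsf{MP}}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}

\begin{document}

\title{Synthesis from LTL Specifications with\\ One-Dimensional Mean-Payoff Assertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bohy, Bruy\`ere, Filiot and Raskin proved that realizability is 2ExpTime-complete for the conjunction of an LTL formula and a lower bound on the mean payoff. We show that the complexity stays the same when mean-payoff assertions over one weight function are atoms of the logic. A formula may compare both the lim inf and the lim sup of the average weight with any number of rational thresholds, strictly or not, under arbitrary Boolean and temporal operators. The proof is an algorithm for games whose winner depends arbitrarily on these comparisons and on the colors seen infinitely often. We also prove that realizability under finite memory is 2ExpTime-complete for conjunctions of such formulas, each with its own weight function.
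\end{abstract}

\section{Introduction}

The specification of a reactive system often has a logical part and a numerical part. Bohy, Bruy\`ere, Filiot and Raskin~\cite{BBFR} keep the two apart: every execution must satisfy an LTL formula $\phi$ and have mean payoff at least $\nu$. Their main theorem is that realizability of $\phi\wedge\MPi\ge\nu$ is 2ExpTime-complete. Here $\MPi$ is the lim inf of the average weight, and we write $\MPs$ for the lim sup.

Many requirements tie the two parts together. A guarantee may be due only when the load is light, the acceptable cost may depend on the behavior of the environment, or the system may have to report on its own performance. To express such requirements, one needs mean-payoff comparisons inside the formula, with both polarities.

\begin{example}\label{ex}
A client controls a request signal $r$ of weight $1$, and all other weights are $0$. The average weight is thus the request rate. The server controls a grant $g$ and an alarm $a$. The formula $\MPs\le\frac12\rightarrow\Box(r\rightarrow\Diamond g)$ asks for service under light load only. The following formulas ask the server to report heavy load:
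\[
\phi_{\ge}=\big(\Box\Diamond a\leftrightarrow\MPs\ge\tfrac12\big),\qquad
\phi_{>}=\big(\Box\Diamond a\leftrightarrow\MPs>\tfrac12\big).
\]
The formula $\phi_\ge$ is realizable: after $n$ alarms, the server raises the next one once the current rate exceeds $\frac12-\frac1{n+2}$. The formula $\phi_>$ is not. After $n$ alarms, the client makes a request exactly when the current rate is below $\frac12+\frac1{n+2}$. Then $\MPs>\frac12$ iff there are finitely many alarms.
\end{example}

\paragraph{\bf Contributions}
In Section~\ref{sec:problem} we define realizability for LTL with mean-payoff assertions. In Section~\ref{sec:complexity} we state our main result, Theorem~\ref{thm:main}: if all assertions refer to one weight function, the problem is 2ExpTime-complete. This contains the main theorem of~\cite{BBFR}. We also keep its time bound $2^{2^{O(n\log n)}}\cdot W$, for formulas of size $n$ and weights bounded by $W$, up to the cost of arithmetic. As a corollary, the values of a threshold parameter that make such a formula realizable can be computed in doubly exponential time.

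The core of the proof is the game algorithm of Section~\ref{sec:games}. The formula $\phi_>$ shows why the usual recursion for Muller games fails here. The server can enforce $\phi_>\vee\Box\Diamond a$, he can enforce $\phi_>\vee\MPs>\frac12$, and an execution with both $\Box\Diamond a$ and $\MPs>\frac12$ satisfies $\phi_>$. In a Muller game he would now win by alternating between his two strategies. Here he loses, because the threshold may be exceeded by amounts that tend to $0$. Our recursion therefore controls how far the average overshoots on each side. In the hardest case a player must make the lower overshoot vanish exactly when the upper one does. He achieves this by copying one onto the other, or by letting both grow in small alternating increments.

Section~\ref{sec:finite} treats finite-memory strategies. There we allow any number of weight functions, provided that the formula is a conjunction of formulas that mention one weight function each. This problem is also 2ExpTime-complete (Theorem~\ref{thm:finite}). We make no claim about such conjunctions under unrestricted memory.

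\paragraph{\bf Related works}
The logic is that of Boker et al.~\cite{BCHK}, who solve its model-checking problem. The upper bound of~\cite{BBFR} rests on mean-payoff parity games~\cite{CHJ}, whose objective is a conjunction. For an LTL formula conjoined with lower bounds in several dimensions, under finite memory, \cite{BBFR} gives co-N2ExpTime. The algorithm of Colcombet et al.~\cite{CJLS} improves this to 2ExpTime. Najib~\cite{Najib} recently established both 2ExpTime bounds for an extension of ATL$^*$. His constraints are conjunctions of non-strict lower bounds, kept outside the path formula.

The work closest to Section~\ref{sec:games} is that of Hunter and Raskin~\cite{HR}. They solve games in which $\MPi$ must lie in a finite union of intervals, with no temporal condition and no simultaneous constraint on $\MPs$. We borrow from them the recursion on interval boundaries and the idea of switching strategies according to the current average. The recursion on colors follows Zielonka~\cite{Zielonka}. To our knowledge, decidability was not known for the combination studied here.

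Conjunctions of mean-payoff conditions in several dimensions are solved in~\cite{VCD}. For arbitrary Boolean combinations across dimensions, Velner proved undecidability~\cite{Velner15} and, under finite memory, inter-reducibility with Hilbert's tenth problem over the rationals~\cite{Velner14}. This is why both of our theorems restrict how dimensions interact.

\section{Problem statement}\label{sec:problem}

\paragraph{Weights --}
Let $AP=I\uplus O$ be a finite set of input and output signals. As in~\cite{BBFR}, a weight function assigns an integer to each literal over $AP$. The weight of a valuation of $I$, $O$ or $AP$ is the sum of the weights of the literals that it makes true. Given weight functions $w_1,\dots,w_m$ and a word $\xi=\xi_0\xi_1\cdots\in(2^{AP})^\omega$, let
\[
\MPi_j(\xi)=\liminf_{t\to\infty}\frac1t\sum_{i<t}w_j(\xi_i),\qquad
\MPs_j(\xi)=\limsup_{t\to\infty}\frac1t\sum_{i<t}w_j(\xi_i).
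\]

\paragraph{LTL with mean-payoff assertions --}
Formulas are generated by
\[
\phi::=p\mid\MPi_j\sim\nu\mid\MPs_j\sim\nu\mid\neg\phi\mid\phi\vee\phi\mid\mathsf X\phi\mid\phi\,\mathsf U\,\phi,
\]
where $p\in AP$, $\nu\in\mathbb Q$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The LTL operators have their usual meaning. An assertion holds at a position if the suffix from that position satisfies the comparison. Its truth value is therefore the same at all positions.

A formula is \emph{one-dimensional} if all its assertions have the same index $j$, which we then omit. It is \emph{separable} if it is a conjunction of one-dimensional formulas. Its size $n$ is the number of its symbols plus $|AP|$, where an assertion counts as one symbol. Weights and thresholds are written in binary, with total length $L$.

\paragraph{Realizability --}
In each round $t$, Player~$O$ chooses $o_t\subseteq O$ and then Player~$I$ chooses $i_t\subseteq I$. Both see all earlier choices. A formula is \emph{realizable} if Player~$O$ has a strategy all of whose outcomes $(o_0\cup i_0)(o_1\cup i_1)\cdots$ satisfy it. It is \emph{realizable under finite memory} if some such strategy is computed by a finite Moore machine. Player~$I$ is never restricted. For plain LTL the two problems coincide and are 2ExpTime-complete~\cite{PR,Rosner}.

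\section{Computational complexity of the realizability problem}\label{sec:complexity}

\begin{theorem}\label{thm:main}
Realizability of one-dimensional formulas is 2ExpTime-complete. It can be decided in time $2^{2^{O(n\log n)}}\cdot W\cdot L^{O(1)}$, where $W\ge1$ bounds the absolute values of the weights.
\end{theorem}

We first introduce the games to which the problem reduces.

\subsection{Game graphs}

A game graph $G$ has a finite set of states $S=S_1\uplus S_2$, a set $E$ of edges giving every state a successor, and weights $w:E\to\mathbb Z$ of absolute value at most $W\ge1$. Each state $s$ carries a nonempty set $\chi(s)\subseteq\Gamma$ of colors. Player $P\in\{1,2\}$ moves at the states of $S_P$, and $\bar P$ is his opponent.

For a finite path $h$, let $|h|$ be its number of edges and $\EL(h)$ its total weight. For a play $\rho$, let $x_t$ be the average weight of its first $t$ edges. The lim inf and lim sup of $x_t$ are $\MPi(\rho)$ and $\MPs(\rho)$, and $\Inf(\rho)$ is the set of colors seen infinitely often. Note that $|x_{t+1}-x_t|\le2W/t$.

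\paragraph{Attractors and traps --}
The set $\Attr_P(X)$ consists of the states from which $P$ can force a visit to $X$. He can then do so in fewer than $|S|$ steps. A set $T$ is a \emph{$P$-trap} if no edge from $T\cap S_P$ leaves $T$ and every state of $T$ has a successor in $T$. It induces a subgame $G[T]$. The complement of a $P$-attractor is a $P$-trap, and a $P$-trap of $G[T]$ is a $P$-trap of $G$.

We use three standard facts about a prefix-independent objective and a $P$-trap $T$.
\begin{description}
\item[(T1)] If $P$ wins everywhere in $G$, then he wins everywhere in $G[T]$.
\item[(T2)] If $\bar P$ wins from $s$ in $G[T]$, then he wins from $s$ in $G$.
\item[(T3)] Let $P$ win from all states of $X$, and let $T=S\setminus\Attr_P(X)$. Then $P$ wins in $G$ from $\Attr_P(X)$ and from every state from which he wins in $G[T]$.
\end{description}

\paragraph{Mean-payoff games --}
Let either player be the maximizer. Every state has a \emph{value} $v$ such that the maximizer can force $\MPi\ge v$ and the minimizer can force $\MPs\le v$. This value is the mean weight of a simple cycle~\cite{EM}. All values can be computed with $O(|S|^3|E|W)$ operations~\cite{ZP}.

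\paragraph{Mean-payoff Muller games --}
A set of $k\ge1$ rational thresholds cuts $\mathbb R$ into $2k+1$ \emph{cells}: the thresholds themselves and the open intervals that they delimit. Cells are ordered from left to right, and $[x]$ is the cell of $x$. A \emph{table} $f$ maps two cells and a set of colors to a player. We assume that it can be evaluated in polynomial time. In the \emph{mean-payoff Muller game} $(G,f)$, the objective of $P$ is
\[
\Omega_P=\{\rho\mid f([\MPi(\rho)],[\MPs(\rho)],\Inf(\rho))=P\}.
\]
The next theorem is proved in Section~\ref{sec:games}.

\begin{theorem}\label{thm:games}
The winning regions of a mean-payoff Muller game can be computed in time $(|S|(|\Gamma|+2))^{O(k+|\Gamma|)}\cdot W$, times a polynomial in the length of the numbers. The algorithm uses the thresholds only by comparing them with each other, with $\pm(W+1)$, and with mean-payoff values of subgames.
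\end{theorem}

\subsection{Reduction to a mean-payoff Muller game}

We give the reduction for separable formulas, since Section~\ref{sec:finite} needs it too.

\begin{proposition}\label{prop:reduction}
Let $\phi=\phi_1\wedge\dots\wedge\phi_m$ have size $n$, where $\phi_j$ mentions only $w_j$. In time $2^{2^{O(n\log n)}}L^{O(1)}$ one can build a game graph with $m$ weight functions, $2^{2^{O(n\log n)}}$ states and $2^{O(n)}$ colors, an initial state, and tables $f_1,\dots,f_m$ over $O(n)$ thresholds, with the following property. The formula $\phi$ is realizable (under finite memory) iff Player~$1$ has a (finite-memory) strategy all of whose outcomes $\rho$ satisfy
\begin{equation}\label{eq:all}
f_j([\MPi_j(\rho)],[\MPs_j(\rho)],\Inf(\rho))=1\quad\text{for all }j.
\end{equation}
\end{proposition}

\begin{proof}
Take the thresholds of $\phi$, together with $0$. The cells $\kappa\le\kappa'$ of $\MPi_j$ and $\MPs_j$ determine the truth values of the assertions of $\phi_j$. Substituting these values gives an LTL formula $\phi_{j,\kappa,\kappa'}$. Translate each of these $O(n^3)$ formulas into a complete deterministic parity automaton with $2^{2^{O(n\log n)}}$ states and $2^{O(n)}$ priorities (see~\cite{BBFR,Piterman}). Let $Q$, $q_0$ and $\delta$ be the states, initial state and transition function of their product.

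Player~1 owns the states $(q,i)\in Q\times2^I$, and Player~2 owns the states $(q,o)\in Q\times2^O$. The initial state is Player~1's state $(q_0,\emptyset)$. There is an edge from $(q,i')$ to $(q,o)$ with weights $2w_j(o)$, and an edge from $(q,o)$ to $(\delta(q,o\cup i),i)$ with weights $2w_j(i)$. A state with first component $q$ has the colors $(j,\kappa,\kappa',p)$, where $p$ is the priority that the automaton for $\phi_{j,\kappa,\kappa'}$ has in $q$. Put $f_j(\kappa,\kappa',F)=1$ iff the least $p$ with $(j,\kappa,\kappa',p)\in F$ exists and is even.

Plays from the initial state correspond bijectively to words. Strategies correspond to strategies, and finite memory is preserved. The average after $2t$ edges equals the average after $t$ letters, so both limits are preserved. Hence a word satisfies $\phi$ iff its play satisfies~\eqref{eq:all}.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
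Apply Proposition~\ref{prop:reduction} with $m=1$, and then Theorem~\ref{thm:games}. The edge weights are at most $2nW$ in absolute value, and $(2^{2^{O(n\log n)}})^{2^{O(n)}}=2^{2^{O(n\log n)}}$. Hardness is inherited from LTL.
\qed\end{proof}

\begin{corollary}
Let $\phi(\nu)$ be a one-dimensional formula in which some thresholds are replaced by a parameter $\nu$. The rationals $\nu$ for which $\phi(\nu)$ is realizable form a finite union of intervals, which can be computed in doubly exponential time.
\end{corollary}

\begin{proof}
Fix the position of $\nu$ among the other thresholds; there are $O(n)$ possibilities. This fixes the graph and the table. Let $W$ bound the edge weights. The algorithm of Theorem~\ref{thm:games} otherwise compares $\nu$ only with fractions of denominator at most $|S|$ and absolute value at most $W+1$. There are $O(|S|^2W)$ of these. They and the other thresholds cut the line into points and open intervals, and one run on each piece suffices.
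\qed\end{proof}

\section{Solving mean-payoff Muller games}\label{sec:games}

We strengthen the problem by placing two walls around the running average. The recursion removes colors and moves the walls inward.

\subsection{Walls}

Add $-W-1$ and $W+1$ to the thresholds and refine the table accordingly. Consider the thresholds together with the mean weights of the simple cycles of the input graph. Let $\epsilon_0>0$ be less than half the distance between any two distinct numbers among them. The intervals $(\theta-\epsilon_0,\theta)$ and $(\theta,\theta+\epsilon_0)$, for $\theta$ a threshold, are called \emph{bands}. They are disjoint, and we order them from left to right. A band contains no threshold and no mean-payoff value of a subgame. The number $\epsilon_0$ is used only in the analysis.

A \emph{frame} is a triple $(A,B,C)$, where $A\le B$ are bands and $C\subseteq\Gamma$. Its \emph{rank} is $|C|$ plus the number of bands from $A$ to $B$. When a frame is fixed, $G$ denotes any subgame whose colors all lie in $C$, and $S$ is its set of states. \emph{Walls} for the frame are reals $\alpha\in A$ and $\beta\in B$ with $\alpha<\beta$.

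Let $D=\{\dn,\up\}$ be the set of \emph{sides}. We write $\bar d$ for the side opposite to $d$, and $H^c$ for $D\setminus H$. A play \emph{crosses} $\dn$ if $\MPi\le\alpha$, and it crosses $\up$ if $\MPs\ge\beta$. For $H\subseteq D$, let
\[
\Omega_P(\alpha,\beta,H)=\{\rho\mid\rho\text{ crosses no side in }H,\text{ and }\rho\text{ crosses some side or }\rho\in\Omega_P\}.
\]
Thus $P$ must avoid the sides in $H$, and subject to this he is content with crossing another side. This objective is prefix-independent and disjoint from $\Omega_{\bar P}(\alpha,\beta,H^c)$. The definition gives two more properties.
\begin{description}
\item[(W1)] Removing a side from $H$ enlarges the objective.
\item[(W2)] If $\MPi(\rho)>\max(\alpha,\alpha')$, then membership of $\rho$ is unaffected by replacing $\alpha$ with $\alpha'$, and by adding $\dn$ to $H$ or removing it. The symmetric statement holds for $\up$.
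\end{description}
We say that $P$ \emph{wins $(A,B,H)$} from a state if, for all walls $\alpha,\beta$, he has a strategy from that state that wins $\Omega_P(\alpha,\beta,H)$.

\begin{proposition}\label{prop:partition}
For every frame $(A,B,C)$ and all $G$, $P$ and $H$, one can compute a partition of $S$ into the states from which $P$ wins $(A,B,H)$ and those from which $\bar P$ wins $(A,B,H^c)$.
\end{proposition}

The proof is by induction on the rank and takes the rest of this section. If $C=\emptyset$, then $G$ is empty and there is nothing to prove. From now on we fix a frame and assume the proposition for smaller ranks.

When $A<B$, let $A^+$ be the band after $A$ and $B^-$ the band before $B$. For $c\in C$, let $G_c$ be obtained from $G$ by removing the $P$-attractor of the states that carry $c$. We call $P$ \emph{$H$-ready} on $G$ if the following conditions hold.
\begin{description}
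\item[(R1)] For each $c\in C$, he wins $(A,B,H)$ everywhere in $G_c$.
\item[(R2)] If $A<B$, he wins both $(A^+,B,H\setminus\{\dn\})$ and $(A,B^-,H\setminus\{\up\})$ everywhere in $G$.
\item[(R3)] If $A=B$ and $\up\in H$, he can force $\MPs\le\inf A$ from every state. If $A=B$ and $\dn\in H$, he can force $\MPi\ge\sup A$ from every state.
\end{description}

\begin{lemma}\label{lem:ready}
Readiness can be decided by solving at most $|C|+2$ instances of smaller rank and two mean-payoff games. If $P$ is not $H$-ready, this yields a state from which $\bar P$ wins $(A,B,H^c)$. If $P$ is $H$-ready on $G$, then he is $H$-ready on $G[T]$ for every $P$-trap $T$.
\end{lemma}

\begin{proof}
Conditions (R1) and (R2) concern frames of smaller rank. Since $A$ contains no value, (R3) is checked by comparing values with the threshold adjacent to $A$.

If (R1) fails, then by induction $\bar P$ wins $(A,B,H^c)$ from some state of some $G_c$, and (T2) applies. If the first half of (R2) fails, then $\bar P$ wins $(A^+,B,H^c\cup\{\dn\})$ from some state. Given walls $\alpha,\beta$, choose $\alpha'\in A^+$ with $\alpha'<\beta$. By (W2), $\Omega_{\bar P}(\alpha',\beta,H^c\cup\{\dn\})\subseteq\Omega_{\bar P}(\alpha,\beta,H^c)$. If the first half of (R3) fails, then $\bar P$ can force $\MPi\ge\sup A$ from some state. The resulting plays cross $\up$, which is not in $H^c$, and they do not cross $\dn$. The second halves are symmetric.

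Conditions (R2) and (R3) pass to $G[T]$ by (T1). The states of $(G[T])_c$ form a $P$-trap of $G$ without the color $c$. They therefore form a $P$-trap of $G_c$, and (T1) gives (R1).
\qed\end{proof}

\subsection{Tours and pushes}

We will restart winning strategies infinitely often, so we need bounds on their finite prefixes. These come from a standard Baire-type argument.

\begin{lemma}\label{lem:uniform}
Let $P$ win a prefix-independent objective $\Omega$ everywhere in $G$. Suppose that all plays in $\Omega$ satisfy $a<\MPi$ and $\MPs<b$. Then there are a constant $K$ and winning strategies from all states whose compatible finite paths $h$ satisfy
\[
a|h|-K\le\EL(h)\le b|h|+K.
\]
Either bound may be dropped from both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
We use induction on $|S|$, the empty graph being trivial. Take a winning strategy $\sigma$ from some state. Call a path bad if its average weight is outside $(a,b)$. If every path compatible with $\sigma$ had a bad proper extension compatible with $\sigma$, then some outcome would have infinitely many bad prefixes, which is impossible. So some compatible path $h_0$ has no such extension. The continuation of $\sigma$ after $h_0$ wins from the last state $s$ of $h_0$. It satisfies the bounds with a constant that depends on $h_0$.

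Let $T=S\setminus\Attr_P(\{s\})$. By (T1) and induction, $P$ has suitable strategies in $G[T]$. He follows these while the play is in $T$. Once it is outside $T$, he moves to $s$ and follows the continuation of $\sigma$. This wins. Every compatible path consists of at most two pieces that satisfy such bounds and at most $|S|$ further edges.
\qed\end{proof}

\paragraph{Excesses --}
Fix walls $\alpha,\beta$. We choose levels $\ell,u$ with $\alpha<\ell\le u<\beta$, and targets $\ell^*,u^*\in[\ell,u]$. If $A=B$, all four are one arbitrary point of $(\alpha,\beta)$, and neither side is called tight. If $A<B$, we proceed as follows.
\begin{itemize}
\item If $A=(\theta-\epsilon_0,\theta)$ for a threshold $\theta$, then $\dn$ is \emph{tight}, and $\ell=\ell^*=\theta$. Otherwise take $\ell\in A$ with $\ell>\alpha$, and $\ell^*\in A^+$ with $\ell^*\le u$.
\item If $B=(\eta,\eta+\epsilon_0)$ for a threshold $\eta$, then $\up$ is \emph{tight}, and $u=u^*=\eta$. Otherwise take $u\in B$ with $u<\beta$, and $u^*\in B^-$ with $u^*\ge\ell$.
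\end{itemize}
The levels are chosen first, and they satisfy $\ell\le\sup A\le\inf B\le u$. To see that the targets exist, suppose that $\dn$ is not tight, so that $A$ and $A^+$ lie in the same cell. If $A^+<B$, any point of $A^+$ will do. If $A^+=B$, then $\up$ is not tight and $\ell^*=u$ will do. The case of $u^*$ is symmetric. Finally, fix $\gamma>0$ with $\alpha<\ell-\gamma$ and $u+\gamma<\beta$.

The \emph{excesses} of a play at time $t$ are
\[
e^{\dn}(t)=\max(0,\ell-x_t),\qquad e^{\up}(t)=\max(0,x_t-u).
\]
They are bounded, and at most one of them is positive at any time. A play with $\limsup e^d\le\gamma$ does not cross $d$. Let $Z(\rho)$ be the set of sides whose excess does not tend to $0$ along $\rho$.

For $Z\subseteq D$, put $\tau(Z)=f(\kappa,\kappa',C)$. Here $\kappa=\{\ell\}$ if $\dn$ is tight and $\dn\notin Z$, and otherwise $\kappa$ is the cell containing $A$. Likewise $\kappa'=\{u\}$ if $\up$ is tight and $\up\notin Z$, and otherwise $\kappa'$ is the cell containing $B$. The function $\tau$ depends only on the frame.

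\paragraph{Routines --}
A \emph{routine} is a way of playing, possibly with a stopping rule, that can be started after any history of length $t\ge1$. Averages and excesses always refer to the whole play, including that history. We write $o(1)$ for a quantity that tends to $0$ as the starting time grows, uniformly in the history and in the moves of the opponent. A routine \emph{holds} the side $d$ if, while it runs, $e^d$ never exceeds its starting value by more than $o(1)$.

\begin{lemma}\label{lem:tour}
If $P$ is $H$-ready, he has a routine of at least one step, called an \emph{$H$-tour}, with the following properties.
\begin{enumerate}
\item[(a)] If the tour never stops, the play is in $\Omega_P(\alpha,\beta,H)$.
\item[(b)] The tour holds each $d\in H$, and $e^d=o(1)$ when it stops.
\item[(c)] If a play $\rho$ crosses no side and contains infinitely many completed tours, possibly for different sets $H$, then $\rho\in\Omega_{\tau(Z(\rho))}$.
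\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small. Put $\alpha'=\ell-\epsilon$ if $\dn\in H$, and $\alpha'=\alpha$ otherwise. Put $\beta'=u+\epsilon$ if $\up\in H$, and $\beta'=\beta$ otherwise. These are walls for the frame, and $\Omega_P(\alpha',\beta',H)\subseteq\Omega_P(\alpha,\beta,H)$ by (W2).

Suppose that a strategy whose paths satisfy $\EL(h)\ge(\ell-\epsilon)|h|-K$ is started at time $t$. After $h$, the total weight is at least $(\ell-e^{\dn}(t))t+(\ell-\epsilon)|h|-K$. So while the strategy is followed,
\begin{equation}\label{eq:hold}
e^{\dn}\le\max(e^{\dn}(t),\epsilon)+K/t.
\end{equation}
The symmetric estimate holds for $e^{\up}$.

The tour consists of one arbitrary step, a descent, an ascent, and one phase for each color in $C$. All strategies used in these phases are taken from Lemma~\ref{lem:uniform}.

The \emph{descent} stops as soon as the average is at most $\ell^*+\epsilon$, possibly at once.
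\begin{itemize}
\item Let $A<B$. For small $\epsilon$, the number $\ell^*+\epsilon/2$ lies in $A^+$ and is below $\beta'$. By (R2), $P$ can follow a strategy that wins $\Omega_P(\ell^*+\epsilon/2,\beta',H\setminus\{\dn\})$. If the descent never stops, then $\MPi\ge\ell^*+\epsilon$, and the play is in $\Omega_P(\alpha',\beta',H)$ by (W2).
\item Let $A=B$. The descent is omitted unless $\up\in H$. In that case, by (R3), $P$ can follow a strategy that wins $\MPs<u$, and the descent stops.
\end{itemize}
By its stopping rule, the descent raises $e^{\dn}$ by at most $2W/t$. If $\up\in H$, it obeys the upper version of~\eqref{eq:hold}, and it ends with $e^{\up}\le\epsilon$ because $\ell^*\le u$. The \emph{ascent} is symmetric, and stops as soon as the average is at least $u^*-\epsilon$.

The \emph{phase of the color $c$} stops at a state that carries $c$. While the play is in $G_c$, Player $P$ follows a strategy that wins $\Omega_P(\alpha',\beta',H)$ there, which exists by (R1). Once the play is outside $G_c$, he forces a visit to $c$. If the phase never stops, the play stays in $G_c$ and is in $\Omega_P(\alpha',\beta',H)$. The phase obeys~\eqref{eq:hold} on the sides in $H$, since at most $|S|$ extra edges affect only $K$.

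This proves (a). Moreover, there is a constant $K(\epsilon)$ such that each of the at most $|C|+3$ phases of a tour started at time $t$ raises the excess on a side in $H$ by at most $\epsilon+K(\epsilon)/t$. For each side in $H$, one of the phases ends with excess at most $\epsilon$. Let the tour started at time $t$ use $\epsilon=\epsilon(t)$, where $\epsilon(t)\to0$ so slowly that $K(\epsilon(t))/t\to0$. This gives (b).

For (c), we have $\Inf(\rho)=C$. If $A=B$, both limits lie in $(\alpha,\beta)\subseteq A$. If $A<B$, the descents give $\alpha<\MPi(\rho)\le\ell^*$. When $\dn$ is not tight, this puts $\MPi(\rho)$ in the cell containing $A$. When $\dn$ is tight, $\MPi(\rho)$ equals $\ell$ if $\dn\notin Z(\rho)$, and lies in $A$ otherwise. The same reasoning applies to $\MPs(\rho)$.
\qed\end{proof}

\begin{lemma}\label{lem:push}
Let $d\in H$, and let $P$ win $(A,B,H\setminus\{d\})$ everywhere. Then he has a routine, called a \emph{push toward $d$}, that holds every side in $H\setminus\{d\}$. If the push is followed forever and $e^d$ stays at most $\gamma$, then the play is in $\Omega_P(\alpha,\beta,H)$.
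\end{lemma}

\begin{proof}
Let $d=\dn$, and define $\beta'$ as in the previous proof. Player $P$ follows a strategy from Lemma~\ref{lem:uniform} for $\Omega_P(\alpha,\beta',H\setminus\{\dn\})$, again with $\epsilon(t)\to0$ slowly. If $\up\in H$, the upper version of~\eqref{eq:hold} shows that $\up$ is held. If $e^{\dn}$ stays at most $\gamma$, then $\dn$ is not crossed, and (W2) gives the last claim.
\qed\end{proof}

\subsection{Three winning schedules}

Each strategy below is built for arbitrary fixed walls. It begins with one arbitrary step and then proceeds in rounds. The first schedule decides, for each side that $P$ must avoid, whether its excess vanishes.

\begin{lemma}\label{lem:fix}
Let $Y\subseteq H$. Suppose that $P$ is $H$-ready, that he wins $(A,B,H\setminus\{d\})$ everywhere for each $d\in Y$, and that $\tau(Z)=P$ whenever $Z\cap H=Y$. Then $P$ wins $(A,B,H)$ everywhere.
\end{lemma}

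\begin{proof}
In each round, $P$ takes the sides $d\in Y$ in turn and pushes toward $d$ until $e^d\ge\gamma$. He then makes an $H$-tour. If a push or a tour never stops, he wins by Lemma~\ref{lem:push} or Lemma~\ref{lem:tour}(a).

Otherwise, each round ends with $e^d=o(1)$ for all $d\in H$. A side $d\in H$ is held by every routine of the round except the push toward $d$. Hence $e^d\to0$ for $d\in H\setminus Y$, and $\limsup e^d=\gamma$ for $d\in Y$. So the play $\rho$ crosses no side in $H$, and $Z(\rho)\cap H=Y$. Either it crosses another side, or it lies in $\Omega_P$ by Lemma~\ref{lem:tour}(c).
\qed\end{proof}

The other two schedules ensure that both excesses vanish or neither does.

\begin{lemma}\label{lem:copy}
Let $\tau(\emptyset)=\tau(D)=P$. If $P$ is $\{d\}$-ready and wins $(A,B,\emptyset)$ everywhere, then he wins $(A,B,\{d\})$ everywhere.
\end{lemma}

\begin{proof}
A round starts with a $\{d\}$-tour. Then $P$ pushes toward $d$ until $e^d\ge\min(\gamma,\mu)$, where $\mu$ is the running maximum of $e^{\bar d}$ since the round began. A routine that never stops wins, as before.

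Otherwise, let $\mu_n$ be the final value of $\mu$ in round $n$. That round ends with $e^d\ge\min(\gamma,\mu_n)$. Its push starts with $e^d=o(1)$, so the stopping rule gives $e^d\le\min(\gamma,\mu_n)+o(1)$ throughout the push. The next tour holds $d$, so the same bound applies to it. Therefore
\[
\limsup e^d=\min(\gamma,\limsup\mu_n)=\min(\gamma,\limsup e^{\bar d}).
\]
So $d$ is not crossed, and $Z(\rho)$ is $\emptyset$ or $D$. Either $\bar d$ is crossed, or $\rho\in\Omega_P$ by Lemma~\ref{lem:tour}(c).
\qed\end{proof}

\begin{lemma}\label{lem:balance}
Let $\tau(\emptyset)=\tau(D)=P$. If $P$ is both $\{\dn\}$-ready and $\{\up\}$-ready, then he wins $(A,B,\emptyset)$ everywhere.
\end{lemma}

\begin{proof}
Round $n$ consists of attempts $j=1,2,\dots$. An attempt is a $\{d\}$-tour for some side $d$, and we call $\bar d$ its \emph{free} side. Attempt $j$ is aborted if the excess on its free side reaches $j/n$ before the tour is completed. The free side of the first attempt is a side whose excess is currently $0$, and the free sides then alternate. Since at most one excess is positive, every attempt starts with free excess $0$. The round ends with the first completed tour.

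Excesses are bounded, so a round has finitely many attempts. An attempt that lasts forever wins, by Lemma~\ref{lem:tour}(a) and (W1). Suppose then that all rounds end. Let $j_n$ be the number of attempts in round $n$, and let $\mu_n=j_n/n$.

During attempt $j$ of round $n$, the free excess is at most $j/n+o(1)$. With Lemma~\ref{lem:tour}(b), this shows that both excesses are at most $\mu_n+o(1)$ at the end of the round. The held excess of attempt $j$ thus starts from at most $(j-1)/n+o(1)$ if $j>1$, and from at most $\mu_{n-1}+o(1)$ if $j=1$. It grows by $o(1)$ during the attempt. Hence both excesses are at most $\max(\mu_{n-1},\mu_n)+o(1)$ throughout round $n$.

Conversely, each excess reaches at least $\mu_n-2/n$ in round $n$. This is trivial if $j_n\le2$. Otherwise it holds because attempts $j_n-2$ and $j_n-1$ were aborted on opposite sides. So both excesses have lim sup equal to $\limsup\mu_n$, and $Z(\rho)$ is $\emptyset$ or $D$. Either some side is crossed, or $\rho\in\Omega_P$ by Lemma~\ref{lem:tour}(c).
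\qed\end{proof}

\subsection{The algorithm}

\begin{proof}[of Proposition~\ref{prop:partition}]
Let $R=\tau(\emptyset)$. Let $\Pi(H)$ be the problem of computing the partition when $R$ must avoid $H$ and $\bar R$ must avoid $H^c$. We have to solve four such problems in the current frame.

A \emph{test for $P$} is a procedure that, on any subgame, either certifies that $P$ wins everywhere or returns a state from which $\bar P$ wins. A test solves the problem. As long as it returns a state, we remove the $\bar P$-attractor of that state and repeat. After at most $|S|$ tests we are left with a possibly empty $\bar P$-trap, which $P$ wins by (T2). The removed states are won by $\bar P$, by (T3).

Lemmas~\ref{lem:fix} and~\ref{lem:copy} each give a test for $P$ whenever their condition on $\tau$ holds. Indeed, let $H_P$ be the set that $P$ must avoid. Readiness is handled by Lemma~\ref{lem:ready}. Each remaining hypothesis says that $P$ wins $(A,B,H_P\setminus\{d\})$ everywhere. We check it by solving another problem in the same frame. If it fails, then from some state $\bar P$ wins $(A,B,H_P^c\cup\{d\})$, and hence $(A,B,H_P^c)$ by (W1).

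These calls within the frame must not be circular. Call $\tau$ \emph{exceptional} if $\tau(\{\dn\})=\tau(\{\up\})=\bar R$ and $\tau(D)=R$. The following list covers all cases.

\begin{center}\small
\begin{tabular}{c|c|l|l|l}
 & $H$ & condition & test & calls\\\hline
1 & $D$ & none & Lemma~\ref{lem:fix} for $R$, $Y=\emptyset$ & none\\
2 & $\{d\}$ & $\tau(\{\bar d\})=R$ & Lemma~\ref{lem:fix} for $R$, $Y=\emptyset$ & none\\
3 & $\{d\}$ & $\tau(\{\bar d\})=\tau(D)=\bar R$ & Lemma~\ref{lem:fix} for $\bar R$, $Y=\{\bar d\}$ & $\Pi(D)$\\
4 & $\emptyset$ & $\tau$ is constant & Lemma~\ref{lem:fix} for $R$, $Y=\emptyset$ & none\\
5 & $\emptyset$ & $\tau(Z)=\bar R$ iff $Z=D$ & Lemma~\ref{lem:fix} for $\bar R$, $Y=D$ & $\Pi(\{\dn\})$, $\Pi(\{\up\})$\\
6 & $\emptyset$ & $\tau(\{d\})=\bar R$, not exceptional & Lemma~\ref{lem:fix} for $\bar R$, $Y=\{d\}$ & $\Pi(\{d\})$\\
7 & $\emptyset$ & $\tau$ is exceptional & see below & none\\
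8 & $\{d\}$ & $\tau(\{\bar d\})=\bar R$, $\tau(D)=R$ & Lemma~\ref{lem:copy} for $R$ & $\Pi(\emptyset)$
\end{tabular}
\end{center}

The calls of line~5 fall under line~2. The call of line~6 falls under line~2 or~3, because $\tau$ is not exceptional. So each line calls only earlier lines, and a chain of calls within the frame involves at most four problems.

For line~7 we give a test for $\bar R$. If $\bar R$ is not $D$-ready, Lemma~\ref{lem:ready} returns a state won by $R$. Otherwise put $X_0=S$. Suppose that $X_i\neq\emptyset$ and that $R$ is not $\{d_i\}$-ready on $G[X_i]$ for some side $d_i$. Lemma~\ref{lem:ready} then gives a state from which $\bar R$ wins $(A,B,\{\bar d_i\})$ in $G[X_i]$. Remove its $\bar R$-attractor in $G[X_i]$ to obtain $X_{i+1}$. All these sets are $\bar R$-traps, and the process stops at some $X_r$ with $r\le|S|$.

If $X_r\ne\emptyset$, then $R$ is both $\{\dn\}$-ready and $\{\up\}$-ready on $G[X_r]$. By Lemma~\ref{lem:balance} and (T2), he wins $(A,B,\emptyset)$ in $G$ from every state of $X_r$. The test returns one of these states.

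If $X_r=\emptyset$, we show by downward induction on $i$ that $\bar R$ wins $(A,B,D)$ everywhere in $G[X_i]$. This is trivial for $i=r$. Suppose that it holds for $i+1$. By (W1) and (T3), $\bar R$ wins $(A,B,\{\bar d_i\})$ everywhere in $G[X_i]$. He is $D$-ready on $G[X_i]$ by Lemma~\ref{lem:ready}, and $\tau(\{d_i\})=\bar R$. Lemma~\ref{lem:fix} with $Y=\{d_i\}$ gives the claim for $i$. For $i=0$, this certifies that $\bar R$ wins everywhere.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:games}]
Apply Proposition~\ref{prop:partition} to the frame made of the first band, the last band and $\Gamma$. Its walls lie outside $[-W,W]$, so no play crosses a side and $\Omega_P(\alpha,\beta,H)=\Omega_P$.

One invocation runs at most $|S|$ tests, and a test checks readiness $O(|S|)$ times. So an invocation makes $O(|S|^2(|\Gamma|+2))$ recursive calls and solves $O(|S|^2)$ mean-payoff games. Its other work is polynomial. The rank drops after at most four nested calls, so the recursion has depth $O(k+|\Gamma|)$. This gives the time bound. Once the thresholds are sorted, their numerical values are used only to check (R3).
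\qed\end{proof}

\section{Finite memory and multi-dimensional weights}\label{sec:finite}

Realizability under finite memory is a different problem. For instance, no Moore machine realizes the formula $\phi_\ge$ of Example~\ref{ex}. A reachable bottom component of such a machine must contain an alarm, since the client may request forever. The client can then visit this alarm infinitely often while the request rate tends to $0$.

\begin{theorem}\label{thm:finite}
Realizability under finite memory is 2ExpTime-complete for separable formulas, with the number of weight functions given as part of the input.
\end{theorem}

We reduce the problem to \emph{multi-energy parity games}. In these games, edges add integer vectors to a tuple of counters. Player~1 wins if, for some initial credit, he can satisfy a parity condition while keeping all counters nonnegative.

\begin{theorem}[\cite{CJLS,CRR}]\label{thm:energy}
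Consider a multi-energy parity game with $N$ states, $q$ counters, $p$ priorities and weights of absolute value at most $V\ge2$. Its winner can be decided in time $(NV)^{(q+p)^{O(1)}}$. If Player~$1$ wins, then he wins with a finite-memory strategy.
\end{theorem}

In the reduction, Player~1 promises intervals for the averages, and counters enforce his promises. The admissible promises depend on $\Inf(\rho)$. So he makes one for each candidate set in a latest appearance record~\cite{GH}, and he may refill its counters when the candidate is refuted. Refilling counters by arbitrary amounts is a device from~\cite{BJK}. The analysis of strongly connected graphs through their cycle means follows~\cite{ADMW,Velner14}.

\paragraph{Records --}
Take the game of Proposition~\ref{prop:reduction}, and let $g=|\Gamma|$. We add to its states a list of all colors. On entering a state $s$, the colors of $\chi(s)$ move to the front, and the other colors keep their order. The largest position from which a color was taken is the \emph{hit} $\mathsf{hit}(s)$, which we also store in the state. For a \emph{level} $i\in\{1,\dots,g\}$, let $F_i(s)$ be the set of the first $i$ colors in the list. We call the resulting graph $G$. It has two properties.
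\begin{description}
\item[(L1)] If $(s,s')$ is an edge and $\mathsf{hit}(s')\le i$, then $F_i(s)=F_i(s')\supseteq\chi(s')$.
\item[(L2)] If $i$ is the largest hit that occurs infinitely often in $\rho$, then eventually $F_i=\Inf(\rho)$.
\end{description}
For (L2), note that the colors of $\Inf(\rho)$ eventually fill the front of the list. The last of them keeps its position until it is next seen. So the largest recurring hit is $|\Inf(\rho)|$.

\paragraph{Promises --}
A \emph{promise for $F\subseteq\Gamma$} is a tuple $(J_1,\dots,J_m)$ of nonempty intervals, each a union of cells, such that $f_j(\kappa,\kappa',F)=1$ for all $j$ and all cells $\kappa\le\kappa'$ in $J_j$. Let $\Delta$ be a common denominator of the thresholds.

The game $\widehat G$ has a counter $(i,j,d)$ for each level $i$, dimension $j$ and side $d$. It simulates a step of $G$ from a state $s$ as follows.
\begin{enumerate}
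\item Player~1 may repeat a loop that adds $1$ to all counters of the levels $i<\mathsf{hit}(s)$.
\item For each level $i$ he announces either a promise for $F_i(s)$ or a blank. He also chooses whether this step is a \emph{tick}.
\item The owner of $s$ chooses an edge $e$. For each level $i$ with a promise and each $j$, the counters change as follows. If $J_j$ has a finite lower endpoint $\theta$, then $(i,j,\dn)$ receives $\Delta(w_j(e)-\theta)$. If $J_j$ has a finite upper endpoint $\eta$, then $(i,j,\up)$ receives $\Delta(\eta-w_j(e))$. On a tick, each of these counters whose endpoint is not in $J_j$ loses one more unit.
\end{enumerate}

The priority of a step is the largest of the following numbers: $2\,\mathsf{hit}(s)$; the number $2\,\mathsf{hit}(s)+1$, if level $\mathsf{hit}(s)$ is blank; and $2i+1$, for each level $i$ whose announcement differs from that of the previous step. Player~1 must produce infinitely many ticks, and the largest recurring priority must be even. If $i$ is the largest recurring hit, the latter means that the announcements at all levels $\ge i$ are eventually constant, and that level $i$ is eventually not blank.

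These two requirements form a single parity condition. We store the largest priority since the last tick, emit it at the next tick, and emit $1$ at all other moves. In particular, Player~1 loses if he stays in a loop of item~1 forever.

\begin{proposition}\label{prop:finite}
Player~$1$ has a finite-memory strategy that enforces~\eqref{eq:all} in $G$ iff he wins $\widehat G$.
\end{proposition}

\begin{proof}
Suppose that he wins $\widehat G$. By Theorem~\ref{thm:energy} he does so with finite memory, and this induces a finite-memory strategy in $G$. The gaps between ticks are bounded, since otherwise Player~2 could repeat a cycle without a tick forever.

Consider an outcome $\rho$, and let $i$ be its largest recurring hit. From some point on, the counters of level $i$ are never refilled. By (L2), this level then carries a fixed promise $(J_1,\dots,J_m)$ for $\Inf(\rho)$. If $J_j$ has a finite lower endpoint $\theta$, then $\MPi_j(\rho)\ge\theta$, because $(i,j,\dn)$ stays nonnegative. If $\theta\notin J_j$, the inequality is strict, because ticks occur with bounded gaps. Upper endpoints are symmetric. So $\MPi_j(\rho)$ and $\MPs_j(\rho)$ lie in $J_j$, which gives~\eqref{eq:all}.

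Conversely, let $\sigma$ be a finite-memory strategy that enforces~\eqref{eq:all}. Let $G_\sigma$ be the graph of the pairs of a state and a memory state that are reachable under $\sigma$, and let $M$ be its number of vertices. By prefix-independence, every infinite path of $G_\sigma$ satisfies~\eqref{eq:all}. In $\widehat G$, Player~1 chooses his edges by $\sigma$ and ticks once every $M$ steps.

His announcement for level $i$ at a vertex $v$ is defined as follows. Let $F=F_i(v)$, and let $G_\sigma^F$ be the subgraph induced by the vertices whose colors all lie in $F$. Suppose that $v$ lies in a strongly connected component $U$ of $G_\sigma^F$ that contains a cycle and carries all colors of $F$. Let $a_j$ and $b_j$ be the least and the greatest $w_j$-mean of a cycle in $U$. He announces as $J_j$ the union of the cells that meet $[a_j,b_j]$. In all other cases he announces a blank.

We check that this is a promise for $F$. Let $a_j\le x\le y\le b_j$. The $w_j$-means of the closed walks from $v$ that visit all of $U$ are dense in $[a_j,b_j]$, since such walks may repeat the two extreme cycles in any proportion. Choose such walks $c_1,c_2,\dots$, with means tending to $x$ at even indices and to $y$ at odd indices. If $r_1,r_2,\dots$ grow fast enough, the path $c_1^{r_1}c_2^{r_2}\cdots$ has $\MPi_j=x$, $\MPs_j=y$ and $\Inf=F$. Hence $f_j([x],[y],F)=1$, as required.

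Next we consider the counters of level $i$. Cut the play into stretches at the vertices whose hit exceeds $i$. These are the vertices at which the counters can be refilled. By (L1), the set $F=F_i$ is constant along a stretch, and the stretch lies in $G_\sigma^F$ after its first vertex. It therefore passes through at most $M$ components, and the announcement is constant within each of them.

A path of length $t$ within one component consists of fewer than $M$ edges together with at least $t/M-1$ simple cycles. Leaving ticks aside, each of these cycles adds a nonnegative integer to each counter of level $i$. This integer is positive for a counter that pays for ticks, and the ticks cost at most $t/M+1$. So the loss of a counter on any prefix of a stretch is bounded by a constant that does not depend on the play. Player~1 takes this constant as initial credit, and adds it at each opportunity to refill. All counters then stay nonnegative.

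Finally, let $i$ be the largest recurring hit of an outcome $\rho$. At each level $\ge i$ the last stretch is infinite. Its component, and hence its announcement, is eventually constant. At level $i$, the final component contains a cycle and carries all colors of $F_i=\Inf(\rho)$, so the announcement is not blank. Thus the parity condition holds.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
We may discard unused weight functions, so $m\le n$. We have $g=2^{O(n)}$. There are $g!$ lists of colors and $n^{O(mg)}$ tuples of announcements. Hence $\widehat G$ has $2^{2^{O(n\log n)}}$ states, $2mg$ counters and $O(g)$ priorities. Its weights have bit length polynomial in $n+L$. By Propositions~\ref{prop:reduction} and~\ref{prop:finite} and Theorem~\ref{thm:energy}, the problem can be decided in doubly exponential time. Hardness is again inherited from LTL.
\qed\end{proof}

\end{document}
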